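# Transferability Beyond Continuity: Sharp Rates for Smooth Any-Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for sets and graphs are often trained on small inputs and run on large ones. Levin, Ma, Díaz and Villar showed that if the inputs converge at rate $R(n)$, so do the outputs of a compatible Lipschitz model. We show that $s$ derivatives, bounded in the same norm, improve the rate of an invariant model to $R(n)^s$, down to a floor of $n^{-1/2}$. The result holds for tensors of any order and any norm compatible with duplication. It asks that samples converge block by block, which we verify for i.i.d. sets and for every graphon. We derive a corresponding size generalization bound and prove matching lower bounds for sets and graphs. Finally, we show that a graph model with more than two derivatives transfers even if its inputs do not converge in the relevant norm, and that two derivatives do not suffice.

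## 1 Introduction

A network for sets or graphs has a fixed list of weights but accepts inputs of every size. One can therefore train it on small instances and deploy it on large ones, provided that its outputs change little with size. Levin, Ma, Díaz and Villar [15] gave a general guarantee of this kind. If a compatible model is Lipschitz and its inputs converge at rate $R(n)$, then its outputs at sizes $n$ and $n'$ differ by $O(R(n)+R(n'))$ [15, Prop. 3.2]. The same rate enters their generalization bound [15, Prop. 4.2].

These rates are slow: $n^{-1/d}$ for sets in high dimension $d$, and $(\log n)^{-1/4}$ for graphs in the operator norm. Faster rates have since been proved for polynomials and transformers [14], using the formula of the model. However, the risk also depends on the target function, which is usually known only through its regularity. This raises a question.

> *Can regularity alone make a function converge faster than its inputs?*

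We show that it can. The idea is to cut a sample of size $n$ into blocks of size $k$ and to match each block with a common template. At the template, an $s$-smooth model agrees with its Taylor polynomial up to an error $R(k)^s$. Compatibility forces this polynomial to be an average over boundedly many blocks at a time, and such averages concentrate. Comparing the polynomials at successive dyadic values of $k$ gives the result.

**Our contributions.**

- (*A higher-order transferability theorem*) We replace $R(n)$ by $R(n)^s$, down to unavoidable floors of $n^{-1/2}$ for the error and $n^{-1}$ for its mean (Theorem 3.1). In the generalization bound, both the sampling rate and the covering radius are raised to the power $s$ (Theorem 4.1).
- (*Sharp rates for sets and graphs*) We obtain the rates below for $N$ training inputs of size $n$. Every term is optimal in the stated range (Theorem 6.1). For graphs, the rate improves on [15] already for Lipschitz models, that is, for $s=1$.
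- (*Transferability without convergent inputs*) For $s>2$, smoothness in an entrywise norm guarantees convergence on every graphon, although random graphs need not converge in such a norm. This fails for $s=2$ (Theorem 5.6).

| Setting | Transfer rate in [15] | Our transfer rate | Our generalization gap |
|---|---|---|---|
| Sets, $\ell_p$ norm, $1\le s\le p<d/2$ | $n^{-1/d}$ | $n^{-s/d}$ | $n^{-s/d}+(\log N)^{-s/d}$ |
| Graphs, operator norm, $1\le s\le2$ | $(\log n)^{-1/4}$ | $(\log n)^{-s/2}$ | $(\log n)^{-s/2}+(\log\log N)^{-s/2}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|_p$ of an array is normalized, so that it averages over entries or rows. Constants $c,C>0$, and those hidden in $\lesssim$, may depend on $s$, $p$ and the type of input, but never on $n$, $N$ or the distribution sampled.

**Outline.** Section 2 gives the setting. Sections 3 and 4 state the general theorems, Section 5 applies them, and Section 6 gives the lower bounds. All proofs are in the appendices.

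### Related work

**Any-dimensional learning.** Our framework is that of [15]. The closest later work is by Levin and Chandrasekaran [14]. They obtain an error $n^{-1/2}$ and a bias $n^{-1}$ for polynomials, and an error $n^{-1/2}$ for transformers. For a general Lipschitz target on sets, their rate remains $n^{-1/d}$. We treat the range between Lipschitz functions and polynomials. Tahmasebi and Weber [19] find minimax rates in $N$ under decay conditions on polynomial expansions. They assume exact isometric transfer between sizes, so the error in $n$ studied here does not arise.

**Smooth functionals of measures.** The rate $n^{-s/d}$ is known for linear functionals, uniformly over $C^s$ integrands [11], and $n^{-2/d}$ is known for smooth transport costs [17]. Dimension-free rates for nonlinear functionals appear in [3, 4]. Those works bound higher derivatives with respect to the measure, which amounts to bounding the off-diagonal Hessian entries by $O(n^{-2})$. We bound derivatives only as multilinear forms. Our lower bounds show that this class is strictly larger.

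**Graph limits.** Polynomial graphon parameters are combinations of homomorphism densities [5, 16], and a general version appears in [13]. Our Lemma A.1 is a colored variant of this fact. The rate $(\log n)^{-1/2}$ is optimal in the cut distance [12]; we need it in the stronger operator norm. Herbst and Jegelka [8] showed that certain higher-order networks transfer without being cut-continuous. Theorem 5.6 derives such behavior from smoothness alone.

**Techniques.** Comparing local polynomials across dyadic scales goes back to Campanato [2], and our variance estimate follows Hoeffding [9]. Our graph partition combines spectral regularity [18] with randomized rounding, as used for inner products in [1]. Theorem 5.6 uses Lindeberg's method with summands of limited independence, in the spirit of [10].

## 2 How to sample consistently: models and rates

We use the duplication sequences of [15]. Fix $r\ge1$ and channel orders $r_1,\dots,r_c\in\{0,\dots,r\}$. For a nonempty finite set $I$, let $V_I=\bigoplus_a\mathbb R^{I^{r_a}}$, and write $V_n=V_{[n]}$. Sets have channels of order one, and graphs also have a channel of order two.

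A map $\sigma\colon J\to I$ induces a linear map $\sigma^*\colon V_I\to V_J$ by substitution of indices. For example, $(\sigma^*A)_{ij}=A_{\sigma(i)\sigma(j)}$. Call $\sigma$ *balanced* if all its fibers have the same size. In that case, $\sigma^*$ is a duplication followed by a relabeling.

We fix *compatible* norms, meaning that $\|\sigma^*x\|=\|x\|$ for balanced $\sigma$. The symmetrized pseudometric is
$$\bar d(x,y)=\inf\|\sigma^*x-\tau^*y\|,$$
where $\sigma,\tau$ range over balanced maps with a common domain. Inputs lie in closed sets $X_I\subseteq V_I$ such that $\sigma^*X_I\subseteq X_J$ for every $\sigma\colon J\to I$. A *model* is a family of maps $f\colon V_I\to\mathbb R$ with $f(\sigma^*x)=f(x)$ for balanced $\sigma$.

Throughout, $s\ge1$, $m=\lceil s\rceil-1$ and $K=\max(1,rm)$.

**Definition 2.1.** Let $f$ be a model of class $C^m$ on each $V_I$, with Taylor polynomials $T_yf(h)=\sum_{j=0}^m D^jf(y)[h,\dots,h]/j!$. It is *$s$-smooth* if, for some $\Lambda<\infty$,
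$$|D^jf(y)[h,\dots,h]|\le\Lambda\|h\|^j\quad(0\le j\le m),\qquad |f(x)-T_yf(x-y)|\le\Lambda\|x-y\|^s$$
for all $I$, all $x,y\in X_I$ and all $h\in V_I$. The least such $\Lambda$ is denoted by $\|f\|_{C^s}$.

For $s=1$, this is Lipschitz transferability on the input domain, with bounded outputs. Treating $\|x-y\|\le1$ and $\|x-y\|>1$ separately shows that an $s$-smooth model is $s'$-smooth for $1\le s'\le s$, and that
$$|f(x)-f(y)|\le3\|f\|_{C^s}\,\bar d(x,y).\tag{1}$$

A *sampling scheme* is a random array $x$ indexed by $\mathbb N$, together with latent labels $(t_i)_{i\in\mathbb N}$. We require that the joint law be invariant under permutations, that restrictions to disjoint index sets be independent, and that each finite restriction $x_S$ lie in $X_S$. The sample of size $n$ is $x_n=x_{[n]}$.

**Definition 2.2.** A positive nonincreasing sequence $R(k)\to0$ is a *block rate* for the scheme if, for every $k$, there are

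1. a *template* $y\in X_M$, for some $M$, and
2. a measurable rule assigning to each *block* $B\subset\mathbb N$ of size $k$ or $k+1$ a balanced map $\tau_B\colon B\times[M]\to[M]$, using only the ordered list $(t_i)_{i\in B}$,

with the following property. For a finite disjoint union $S$ of blocks, let $\tau_S$ be the union of the maps $\tau_B$, and let $\pi_S\colon S\times[M]\to S$ be the projection. Then
$$h_S:=\pi_S^*x_S-\tau_S^*y\qquad\text{satisfies}\qquad\mathbb E\|h_S\|^{2s}\le R(k)^{2s}.$$

For one block, this says that a sample of size $k$ is within $R(k)$ of a fixed input. For several blocks, it says that their matchings can be used simultaneously.

Every $n\ge k^2$ is a sum of $k$'s and $(k+1)$'s, so (1) gives $\|f(x_n)-f(y)\|_{L^2}\le3\|f\|_{C^s}R(k)$ for such $n$. Hence $f(x_n)$ converges in $L^2$ to a constant $f_\infty$. When $x_n$ converges in the limit space of [15], this constant is the value of the limit model there.

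## 3 Smoothness speeds up transferability

For $\gamma\in\{1/2,1\}$, define
$$\rho_\gamma(n)=n^{-\gamma}\Big(1+\sum_{k=1}^nk^{\gamma-1}R(k)^s\Big).$$

**Theorem 3.1.** *Let $f$ be $s$-smooth and let the sampling scheme have block rate $R$. There is a constant $C$, depending only on $r$ and $s$, such that for all $n$,*
$$\|f(x_n)-f_\infty\|_{L^2}\le C\|f\|_{C^s}\,\rho_{1/2}(n),\qquad|\mathbb Ef(x_n)-f_\infty|\le C\|f\|_{C^s}\,\rho_1(n).$$
*In particular, $\|f(x_n)-f(x_{n'})\|_{L^2}\le C\|f\|_{C^s}\big(\rho_{1/2}(n)+\rho_{1/2}(n')\big)$.*

The proof is in Appendix A. If $R(k)\asymp k^{-a}$, then $\rho_\gamma(n)\asymp n^{-\min(as,\gamma)}$, with an extra logarithm when $as=\gamma$. If $R$ is a negative power of $\log k$, then $\rho_\gamma(n)\asymp R(n)^s$. Neither floor can be lowered: the mean of i.i.d. scalars fluctuates at scale $n^{-1/2}$, and its square has bias of order $n^{-1}$.

Some restriction on the outputs is necessary, since the identity map is smooth and converges no faster than its input. For an equivariant network, the theorem applies to smooth invariant losses and readouts.

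## 4 Smoothness speeds up size generalization

A task consists of a random instance $\omega\sim\mu$ that selects, measurably, a sampling scheme $x^\omega$. The training inputs $x^{(1)},\dots,x^{(N)}$ are independent copies of $x_n^\omega$, each with its own instance. Let $g$ be the loss of a predictor, viewed as a model. It may compare the predictor with a target function or with labels stored in an input channel. Define
$$\operatorname{gap}(g)=\Big|\frac1N\sum_{i=1}^Ng(x^{(i)})-\mathbb E_{\omega\sim\mu}\,g_\infty^\omega\Big|.$$

**Theorem 4.1.** *Suppose that all the schemes $x^\omega$ have block rate $R$. Let $\mathcal Y\subseteq X_M$ be a finite set such that every input is at $\bar d$-distance less than $\varepsilon\le1$ from $\mathcal Y$. With probability at least $1-\delta$, every $s$-smooth $g$ satisfies*
$$\operatorname{gap}(g)\le C\|g\|_{C^s}\Big(\varepsilon^s+\sqrt{\frac{|\mathcal Y|M^K+\log(1/\delta)}N}+\rho_1(n)\Big).$$

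The proof is in Appendix B. The bound is uniform in $g$, so it covers predictors learned from the data. In our applications, the factor $M^K$ is negligible next to the covering number $|\mathcal Y|$.

## 5 Smooth neural networks

Like Lipschitz transferability, smoothness can be checked layer by layer. The results of this section are proved in Appendices C–E.

**Proposition 5.1.** *A $C^{m+1}$ function of finitely many $s$-smooth models is $s$-smooth. Moreover, the following hold on inputs with entries in $[0,1]$.*

1. *Suppose a model is built by finitely many of these operations: averaging over an index, copying along a new index, permuting indices, and applying a $C^{m+1}$ function entrywise across channels. Then it is $s$-smooth in the entrywise $\ell_s$ norm.*
2. *Suppose a graph model is built from node features by aggregations $v\mapsto Av/n$, entrywise $C^2$ maps and a mean readout. Then it is $2$-smooth in the operator norm (2) below.*

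With smooth activations, the first class includes normalized DeepSets and mean-pooled softmax attention, whose normalizer is bounded below on the input domain. The second includes the message-passing networks of [15] with $C^2$ message and update functions.

### 5.1 Sets and point clouds

Let $X_n=([0,1]^d)^n$, with norm $\|x\|_p=(\frac1n\sum_i|x_i|^p)^{1/p}$ and $1\le p<\infty$. The rows, which also serve as labels, are i.i.d. from a measure $\nu$. Write $\nu_k$ for the empirical measure of $k$ rows and $W_p$ for the Wasserstein distance. Here the block condition follows from the usual convergence rate.

**Proposition 5.2.** *Let $R$ be positive, nonincreasing and tend to zero, and let $q=\max(p,2s)$. If $\|W_p(\nu,\nu_k)\|_{L^q}\le R(k)$ for all $k$, then $2R$ is a block rate.*

**Corollary 5.3.** *Let $1\le s\le p<d/2$, and put $a_n=n^{-s/d}$ and $b_N=(\log N)^{-s/d}$. The following hold for large $n,N$ and all models with $\|f\|_{C^s}\le1$.*

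1. (Transferability) $\|f(x_n)-f_\infty\|_{L^2}\lesssim a_n$.
2. (Worst-case error) $\sup_I\sup_{X_I}|f|\le\sup_{X_n}|f|+Ca_n$.
3. (Generalization) *With probability at least $1-\delta$,*
$$\sup_{\|g\|_{C^s}\le1}\operatorname{gap}(g)\lesssim a_n+b_N+\sqrt{\log(1/\delta)/N}.$$

*If instead $s=p\ge d/2$, the error in part 1 is $O(n^{-1/2}\log^2n)$.*

Applied to the difference between a smooth transformer and an $s$-smooth target, part 2 replaces the rate $n^{-1/d}$ of [14, Cor. 1.7] by $n^{-s/d}$. Rotation-invariant models on point clouds are in particular models on sets, so they satisfy the same bounds.

### 5.2 Graphs

An input is a pair $(A,U)$, where $A$ is a symmetric matrix with entries in $[0,1]$ and $U$ has rows in $[0,1]^d$. We use the norm
$$\|(A,U)\|=\max\big(\|A\|_{\rm op}/n,\ \|U\|_2\big).\tag{2}$$

Let $W\colon\Omega^2\to[0,1]$ be symmetric and measurable, and let $u\colon\Omega\to[0,1]^d$ be measurable. Draw i.i.d. labels $t_i\in\Omega$ and set $U_i=u(t_i)$. The entries $A_{ij}$, $i<j$, either equal $W(t_i,t_j)$ or are conditionally independent Bernoulli variables with these means. The diagonal entry $A_{ii}$ is any fixed measurable function of $t_i$.

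**Proposition 5.4.** *Every such scheme has block rate $R(k)=C/\sqrt{\log(k+1)}$, with templates of size $M=k$.*

**Corollary 5.5.** *For every $s\ge1$, the three conclusions of Corollary 5.3 hold for graphs with $a_n=(\log n)^{-s/2}$ and $b_N=(\log\log N)^{-s/2}$.*

The entrywise norm $\max(\|A\|_p,\|U\|_p)$ is natural for networks that apply nonlinearities to edges. Bernoulli samples need not converge in this norm, so [15, Prop. 3.2] does not apply to them. With enough derivatives, convergence of the inputs is unnecessary.

**Theorem 5.6.** *Use the entrywise norm with $1\le p<\infty$, and Bernoulli sampling with zero diagonal.*

1. *If $f$ is $s$-smooth for some $s>2$, then $f(x_n)$ converges in $L^2$ to a constant, for every $(W,u)$.*
2. *For $p\ge2$, there is a $2$-smooth model whose outputs on $G(n,1/2)$ do not converge in distribution.*

## 6 The rates are sharp

**Theorem 6.1.** *Consider sets with $1\le s\le p<d/2$, or graphs with the norm (2) and $1\le s\le2$. Let $a_n,b_N$ be the corresponding rates in Corollaries 5.3 and 5.5.*

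1. *For every large $n$, there are a sampling scheme and a model with $\|f\|_{C^s}\le1$ such that $f$ vanishes on all inputs of size at most $n$, but $f_\infty\ge c\,a_n$.*
2. *For every large $N$, there is a task with the following property for every $n$. Almost surely, some $g\ge0$ with $\|g\|_{C^s}\le1$ vanishes on the training set and has $\operatorname{gap}(g)\ge c\,b_N$.*

The proof is in Appendix F. In part 1, the targets $f$ and $-f$ generate identical data at sizes up to $n$. Hence no learning rule restricted to those sizes has worst-case error $o(a_n)$ in the limit. The case $s=1$ shows that a hypothesis beyond Lipschitz continuity is needed for the faster rates.

## A Transferability: proofs for Section 3

### A.1 Taylor polynomials are averages

Let $\mathcal K_M$ be the space of functions $\kappa\colon[M]^K\times V_K\to\mathbb R$ that are polynomials of degree at most $m$ in the second argument. Its dimension is at most $CM^K$. For balanced $\tau\colon J\to[M]$ and $h\in V_J$, put
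$$\kappa_\tau(h)=|J|^{-K}\sum_{\mathbf j\colon[K]\to J}\kappa(\tau\circ\mathbf j,\ \mathbf j^*h).$$

**Lemma A.1.** *For every $C^m$ model $f$ and every $y\in V_M$, there is one $\kappa\in\mathcal K_M$ such that $T_{\tau^*y}f=\kappa_\tau$ for all balanced maps $\tau$ onto $[M]$.*

*Proof.* Write $p_\tau=T_{\tau^*y}f$. For balanced $\sigma$,
$$p_{\tau\circ\sigma}(\sigma^*h)=p_\tau(h),\qquad\kappa_{\tau\circ\sigma}(\sigma^*h)=\kappa_\tau(h).\tag{3}$$
The first identity follows by differentiating $f\circ\sigma^*=f$. The second holds because $\sigma\circ\mathbf j$ is uniformly distributed when $\mathbf j$ is.

Fix $\tau$. By (3), $p_\tau$ is invariant under the permutations of $J$ that preserve $\tau$. Each of its monomials involves at most $K$ indices. Averaging over these permutations writes $p_\tau$ as a linear combination of sums $\sum_{\mathbf j}w(\mathbf j^*h)$. Here $w$ is a monomial of degree at most $m$ on $V_a$, with $a\le K$, and $\mathbf j$ ranges over the injections $[a]\to J$ with a prescribed value of $\tau\circ\mathbf j$.

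Dropping injectivity adds injective sums of the same form with fewer indices. By induction on $a$, the polynomial $p_\tau$ is therefore a linear combination of sums with no injectivity constraint. After padding with unused indices, each such sum has the form $\kappa_\tau$.

Thus $\mathcal A_\tau=\{\kappa:\kappa_\tau=p_\tau\}$ is a nonempty affine subspace of $\mathcal K_M$, and (3) gives $\mathcal A_{\tau\circ\sigma}\subseteq\mathcal A_\tau$. Choose $\tau_0$ minimizing $\dim\mathcal A_{\tau_0}$. For any $\tau$, there are balanced maps with $\tau\circ\sigma=\tau_0\circ\sigma_0$. Minimality then gives $\mathcal A_{\tau_0}=\mathcal A_{\tau_0\circ\sigma_0}\subseteq\mathcal A_\tau$. Any $\kappa\in\mathcal A_{\tau_0}$ has the required property. ∎

### A.2 Proof of Theorem 3.1

Assume $\|f\|_{C^s}=1$. All constants in this proof depend only on $K$.

**Nested blocks.** Fix $n$, and let $j_*=\lfloor\log_2n\rfloor$ and $k_j=\lfloor n/2^j\rfloor$. Let $\mathcal B_0$ partition $\mathbb N$ into consecutive intervals of length $n$. For $j<j_*$, obtain $\mathcal B_{j+1}$ by cutting each interval $B\in\mathcal B_j$ into intervals of lengths $\lfloor|B|/2\rfloor$ and $\lceil|B|/2\rceil$. The partition $\mathcal B_j$ is $n$-periodic, has $2^j$ blocks per period, and its blocks have size $k_j$ or $k_j+1$.

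For a finite union $S$ of blocks of $\mathcal B_j$, set $P_j(S)=T_{\tau_S^*y}f(h_S)$, using the template and matchings for $k_j$. Definitions 2.1 and 2.2 give
$$\|f(x_S)-P_j(S)\|_{L^2}\le R(k_j)^s.\tag{4}$$
Put $P_{j_*+1}=0$ and $Q_j(S)=P_j(S)-P_{j+1}(S)$. Then
$$\|Q_j(S)\|_{L^2}\le\varepsilon_j:=\begin{cases}2R(k_{j+1})^s,&j<j_*,\\1+R(1)^s,&j=j_*.\end{cases}\tag{5}$$

**Decomposing one increment.** Apply Lemma A.1 with $J=S\times[M]$, and sum over the coordinates in $[M]$. This gives
$$P_j(S)=|S|^{-K}\sum_{\mathbf i\in S^K}\beta_j(\mathbf i).$$
Because the matchings are chosen block by block, $\beta_j(\mathbf i)$ does not depend on $S$. It is a function of the data on the union of the blocks that $\mathbf i$ meets.

Group the terms $\beta_j(\mathbf i)-\beta_{j+1}(\mathbf i)$ according to the set $\mathcal F\subset\mathcal B_j$ of blocks met by $\mathbf i$. We obtain
$$Q_j(S)=|S|^{-K}\sum_{\mathcal F}q_j(\mathcal F),\tag{6}$$
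where $\mathcal F$ ranges over the nonempty sets of at most $K$ blocks in $S$. The variables $q_j(\mathcal F)$ and $q_j(\mathcal F')$ are independent when $\mathcal F\cap\mathcal F'=\emptyset$. By permutation invariance, the law of $q_j(\mathcal F)$ depends only on the multiset of block sizes in $\mathcal F$.

Möbius inversion of (6), followed by (5), gives
$$q_j(\mathcal F)=\sum_{\emptyset\ne\mathcal F'\subseteq\mathcal F}(-1)^{|\mathcal F\setminus\mathcal F'|}\,|{\cup}\mathcal F'|^K\,Q_j({\cup}\mathcal F'),\qquad\|q_j(\mathcal F)\|_{L^2}\le Ck_j^K\varepsilon_j.\tag{7}$$

**Variance and mean.** Take $S=[\ell n]$ with $\ell\in\mathbb N$. It contains $b=\ell2^j$ blocks, and $|S|\ge bk_j$. At most $b^{2K-1}$ pairs $(\mathcal F,\mathcal F')$ intersect, so (6) and (7) yield
$$\operatorname{Var}Q_j([\ell n])\le C\varepsilon_j^2/(\ell2^j).\tag{8}$$

Let $e_j(l_1,\dots,l_K)$ be the mean of $q_j(\mathcal F)$ when $\mathcal F$ consists of $K$ distinct blocks of sizes $l_1,\dots,l_K$. Each size occurring in $\mathcal B_j$ occurs infinitely often. Thus $e_j$ is defined on every tuple of occurring sizes, and it obeys the bound in (7). Set
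$$c_j=\frac1{K!\,(\ell n)^K}\sum_{B_1,\dots,B_K\subseteq[\ell n]}e_j(|B_1|,\dots,|B_K|),$$
where the blocks of $\mathcal B_j$ in the sum may repeat. By periodicity, $c_j$ does not depend on $\ell$.

The number $c_j$ differs from $\mathbb EQ_j([\ell n])$ only through the sets with $|\mathcal F|<K$ and the tuples with a repeated block. There are at most $Cb^{K-1}$ of these, so
$$|\mathbb EQ_j([\ell n])-c_j|\le C\varepsilon_j/(\ell2^j).\tag{9}$$

**Summing over scales.** We have $P_0([\ell n])=\sum_jQ_j([\ell n])$. Letting $\ell\to\infty$ in (4), (8) and (9) shows that $|f_\infty-\sum_jc_j|\le R(n)^s$. Now take $\ell=1$. The two errors in the theorem are at most
$$2R(n)^s+C\sum_{j=0}^{j_*}2^{-j\gamma}\varepsilon_j,$$
with $\gamma=1/2$ and $\gamma=1$, respectively. Since $2^{-j}\le2k_j/n$, this is at most $Cn^{-\gamma}\big(1+\sum_{j=0}^{j_*}k_j^\gamma R(k_j)^s\big)$. Finally, monotonicity gives
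$$k_j^\gamma R(k_j)^s\le2\sum_{k_{j+1}<k\le k_j}k^{\gamma-1}R(k)^s.$$
Summing over $j$ proves the theorem. ∎

## B Generalization: proof of Theorem 4.1

For each $x\in X_n$, choose $y\in\mathcal Y$ and balanced maps $\sigma,\tau$ with $\|\sigma^*x-\tau^*y\|<\varepsilon$. Taking the first valid choice in a fixed enumeration makes it measurable. Each family $(\kappa^y)_{y\in\mathcal Y}$ in $\mathcal K_M$ then defines a function
$$x\mapsto\kappa^y_\tau(\sigma^*x-\tau^*y).$$
Let $\mathcal H$ consist of those functions of this form that are square-integrable under the law of $x^{(1)}$. It is a linear space of dimension at most $C|\mathcal Y|M^K$.

By Lemma A.1, every $g$ with $\|g\|_{C^s}\le1$ is uniformly within $\varepsilon^s$ of some $\tilde g\in\mathcal H$, and $|\tilde g|\le2$. Let $\Delta$ denote the empirical mean minus the expectation, and let $(e_a)$ be an orthonormal basis of $\mathcal H$. Cauchy–Schwarz gives
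$$\mathbb E\sup_{\|g\|_{C^s}\le1}|\Delta g|\le2\varepsilon^s+2\,\mathbb E\Big(\sum_a(\Delta e_a)^2\Big)^{1/2}\le2\varepsilon^s+2\sqrt{\dim\mathcal H/N}.$$

Changing one training input changes the supremum by at most $2/N$. By McDiarmid's inequality, with probability at least $1-\delta$ it exceeds its mean by at most $\sqrt{2\log(1/\delta)/N}$. Finally, Theorem 3.1, applied conditionally on $\omega$, gives $|\mathbb Eg(x^{(1)})-\mathbb E_\omega g^\omega_\infty|\le C\rho_1(n)$. Rescaling $g$ finishes the proof. ∎

## C Smooth networks: proof of Proposition 5.1

Fix $y,h\in V_I$. Call a $C^m$ function $v$ *$(\Lambda,\eta)$-controlled* if
$$|D^jv(y)[h,\dots,h]|\le\Lambda\eta^j\quad(1\le j\le m),\qquad|v(y+h)-T_yv(h)|\le\Lambda\eta^s.$$

**Lemma C.1.**

1. *An average of $(\Lambda,\eta_i)$-controlled functions is $(\Lambda,\eta)$-controlled, where $\eta^s$ is the average of the $\eta_i^s$.*
2. *Let $v=(v_1,\dots,v_a)$ have $(\Lambda,\eta)$-controlled components, with $\Lambda\ge1$. Suppose that $\psi\in C^{m+1}(\mathbb R^a)$ and its partial derivatives up to order $m+1$ are bounded by $B$ on $v(y)+[-3\Lambda,3\Lambda]^a$. Then $\psi\circ v$ is $(B_0+C_{a,s}B\Lambda^{m+1},\eta)$-controlled, where $B_0=|\psi(v(y+h))|$. The term $B_0$ is needed only for the remainder.*

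*Proof.* Part 1 is Jensen's inequality. In part 2, the derivative bounds follow from the chain rule. If $\eta\ge1$, bound the remainder term by term.

If $\eta<1$, each component of $v(y+h)-v(y)$ is at most $3\Lambda\eta$ in absolute value. Expanding $\psi$ to order $m$ therefore leaves an error at most $CB(\Lambda\eta)^{m+1}$. Substitute the Taylor expansion of $v$, with its remainder, into this polynomial. The terms of degree at most $m$ in $h$ that contain no remainder factor form $T_y(\psi\circ v)(h)$. Every other term is at most $CB\Lambda^m\eta^s$. ∎

The first assertion of Proposition 5.1 follows with $\eta=\|h\|$.

For part 1, let $y$ and $y+h$ be inputs. We claim that every entry of every hidden tensor is bounded and $(C,\eta_{\mathbf i})$-controlled, where the average of $\eta_{\mathbf i}^s$ over the tensor is at most $C\|h\|_s^s$. For input entries, take $\eta_{\mathbf i}=|h_{\mathbf i}|$. Copying and permuting indices preserve the claim. Lemma C.1 handles averages and entrywise maps, using the largest $\eta_{\mathbf i}$ over the channels in the latter case.

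For part 2, let $A$ and $H$ be the matrix parts of $y$ and $h$, and let $\eta=\|h\|$. For a hidden feature vector $v$, write $\Delta v=v(y+h)-v(y)$ and $Dv=Dv(y)[h]$. We claim that $v$ has bounded entries and
$$\|Dv\|_2+\|\Delta v\|_2\le C\eta,\qquad\|\Delta v-Dv\|_1\le C\eta^2.$$
An entrywise $C^2$ map preserves the claim, because its remainder is entrywise at most $C(|\Delta v-Dv|+|\Delta v|^2)$. For $w=Av/n$, we have
$$Dw=\frac{Hv(y)+A\,Dv}n,\qquad\Delta w=\frac{Hv(y+h)+A\,\Delta v}n,\qquad\Delta w-Dw=\frac{H\Delta v+A(\Delta v-Dv)}n.$$
The matrix $A/n$ is a contraction in every $\ell_p$ norm, and $\|H\Delta v/n\|_1\le\eta\|\Delta v\|_2$. This proves the claim for $w$, and the mean readout turns it into the bounds of Definition 2.1.

In both parts, the derivative estimates do not use that $y+h$ is an input, so they hold for every $h$. ∎

## D Sets: proofs for Section 5.1

*Proof of Proposition 5.2.* Choose a template $y$ whose empirical measure $\nu_y$ satisfies $W_p(\nu,\nu_y)\le R(k)$. For a block $B$, both $\pi_B^*x_B$ and the $|B|$-fold duplicate of $y$ have $|B|M$ rows. By Birkhoff's theorem, an optimal matching of these rows gives a balanced $\tau_B$ for which $\|h_B\|_p$ is the $W_p$ distance between the two empirical measures. Hence $\mathbb E\|h_B\|_p^q\le(2R(k))^q$.

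For a union of blocks, $\|h_S\|_p^p=\sum_B\frac{|B|}{|S|}\|h_B\|_p^p$. Since $q\ge p$, Jensen's inequality gives $\mathbb E\|h_S\|_p^q\le(2R(k))^q$. Since $q\ge2s$, this suffices. ∎

*Proof of Corollary 5.3.* Let $\mathcal D_j$ partition $(-1,1]^d$ into $2^{jd}$ equal cubes. By [6, Lemma 5],
$$W_p^p(\nu,\nu_k)\le C\sum_{j\ge1}2^{-jp}\sum_{Q\in\mathcal D_j}|\nu(Q)-\nu_k(Q)|.$$
The inner sum has $L^2$ norm at most $\min(2,\sqrt{2^{jd}/k})$. Thus $\|W_p^p(\nu,\nu_k)\|_{L^2}$ is $O(k^{-p/d})$ if $p<d/2$, and $O(k^{-1/2}\log(e^2k))$ otherwise. As $q\le2p$, Proposition 5.2 and Theorem 3.1 give part 1 and the last assertion.

For part 2, let $\nu$ be the empirical measure of an arbitrary input $z$. Then $f_\infty=f(z)$ by (1), so $|f(z)|\le|\mathbb Ef(x_n)|+Ca_n$.

For part 3, sampling $M$ rows shows that every input is within $CM^{-1/d}$ of $X_M$. Rounding the rows to a regular grid with at most $M$ points costs a further $CM^{-1/d}$. Up to order, at most $\binom{2M}M\le4^M$ templates remain. Apply Theorem 4.1 with $M=\lceil\frac14\log N\rceil$. ∎

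## E Graphs: proofs for Section 5.2

We identify kernels with integral operators, and write $\|\cdot\|_{S_q}$ for the Schatten norms. In particular, $\|\cdot\|_{S_2}$ is the $L^2$ norm of a kernel.

### E.1 The block rate

**Lemma E.1.** *Let $0<\varepsilon\le1/2$. After adjoining independent randomness to the labels, there is a partition of $\Omega$ into at most $e^{C/\varepsilon^2}$ classes whose class averages $\bar W,\bar u$ satisfy $\|W-\bar W\|_{\rm op}\le3\varepsilon$ and $|u-\bar u|\le\varepsilon$ almost everywhere.*

*Proof.* Let $(\lambda_a,\varphi_a)_{a\le b}$ be the orthonormal eigenpairs of $W$ with $|\lambda_a|>\varepsilon$. Then $b\le\varepsilon^{-2}$. By Bessel's inequality, the vector $\Phi(t)=(\lambda_a\varphi_a(t))_{a\le b}$ has length at most one.

Use the added randomness to round its coordinates, independently and without bias, to adjacent multiples of $\varepsilon$. The result $\tilde\Phi$ has length at most two. The number of values it can take is at most
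$$\#\{z\in\mathbb Z^b:|z|^2\le4\varepsilon^{-2}\}\le e^{4/\varepsilon^2}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^b\le e^{5/\varepsilon^2}.$$
The rounding errors $\tilde\Phi_a-\Phi_a$ are orthogonal in $L^2(\Omega)$ and have norms at most $\varepsilon/2$. Hence the kernel $W'(t,t')=\sum_a\tilde\Phi_a(t)\varphi_a(t')$ satisfies $\|W-W'\|_{\rm op}\le3\varepsilon/2$.

Partition $\Omega$ by the value of $\tilde\Phi$ and by the cell containing $u$ in a grid with cells of diameter at most $\varepsilon$. Let $\Pi$ be the conditional expectation for this partition. Since $(1-\Pi)W'=0$, we have $\|(1-\Pi)W\|_{\rm op}\le3\varepsilon/2$. The claim follows from the symmetry of $W$ and the identity $W-\Pi W\Pi=(1-\Pi)W+\Pi W(1-\Pi)$. ∎

*Proof of Proposition 5.4.* The inputs have bounded norm, so we may assume that $k$ is large. Apply Lemma E.1 with $\varepsilon=C'(\log k)^{-1/2}$, choosing $C'$ so that there are $L\le\sqrt k$ classes. Assign classes to the elements of $[k]$, with frequencies within $1/k$ of the class probabilities. Let $y\in X_k$ be given by $(\bar W,\bar u)$ on these classes.

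Choose $\tau_B$ to preserve the class of as many points as possible. The mismatched fraction is the total variation distance between the class frequencies in $B$ and in $[k]$. Its mean is at most $\frac12(\sqrt{L/k}+L/k)\le k^{-1/4}$. The mismatched fraction $\theta$ in a union $S$ is an average of these fractions, so $\mathbb E\theta\le k^{-1/4}$.

Let $\bar x_S=(\bar W(t_i,t_j),\bar u(t_i))_{i,j\in S}$. Bounding the operator norm by the Frobenius norm gives
$$\mathbb E\|\pi_S^*\bar x_S-\tau_S^*y\|^{2s}\le C\,\mathbb E\theta^s\le Ck^{-1/4}\lesssim\varepsilon^{2s}.$$

It remains to bound $x_S-\bar x_S$. Its feature part has norm at most $\varepsilon$. Let $E$ be its matrix part, whose entries lie in $[-1,1]$. For even $q\ge4$, expand $\operatorname{tr}E^q$ into closed walks. Each walk with distinct vertices has expected weight $\operatorname{tr}(W-\bar W)^q\ge0$, and the other walks form a fraction at most $q^2/k$. Therefore
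$$\mathbb E\big(\|E\|_{\rm op}/|S|\big)^q\le\operatorname{tr}(W-\bar W)^q+q^2/k\le(3\varepsilon)^{q-2}+q^2/k.$$
Take the least even $q\ge\max(4,2s,\log(1/\varepsilon))$. Then $\varepsilon^{-2/q}\le e^2$. Also $(q^2/k)^{1/q}\le\varepsilon$ for large $k$, because $q=O(\log\log k)$. The $q$-th root of the right side is thus $O(\varepsilon)$, and Minkowski's inequality finishes the proof. ∎

*Proof of Corollary 5.5.* Part 1 follows from Theorem 3.1. Sampling vertices with replacement from an input $z$ is one of our schemes. Its samples converge to $z$ in $\bar d$, because the vertex frequencies converge. This gives part 2, as for sets.

It also shows that $z$ is within $R(M)$ of a template in $X_M$. Rounding entries to multiples of $1/M$ leaves at most $(M+1)^{M^2+dM}$ templates. For $M=\lceil(\log N)^{1/3}\rceil$, we have $|\mathcal Y|M^K\lesssim\sqrt N$ and $\varepsilon\lesssim(\log\log N)^{-1/2}$. Theorem 4.1 gives part 3. ∎

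### E.2 Proof of Theorem 5.6

**Smoothing the edges.** For part 1, we may assume $2<s\le3$ and $\|f\|_{C^s}\le1$. Let $\Phi$ now denote the standard normal distribution function. Realize the edges as $A_{ij}=\mathbf 1\{\Phi(Z_{ij})<W(t_i,t_j)\}$, with independent standard Gaussians $Z_{ij}$, $i<j$.

Fix $\varepsilon>0$ and a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $x(Z)$ be the input with features $u(t_i)$, zero diagonal, and edge weights
$$\chi\big((W(t_i,t_j)-\Phi(Z_{ij}))/\varepsilon\big).$$
Each weight differs from $A_{ij}$ with probability at most $\varepsilon$, so $\mathbb E\|x_n-x(Z)\|\le\varepsilon^{1/p}$.

**Replacing the noise.** Let $g$ be $s$-smooth, and condition on the labels. For any arrays $Z,H$, put $\eta=\|H\|_{3p}$. Entrywise Taylor expansion gives $x(Z+H)-x(Z)=v_1+v_2+v_3$, where $v_1$ is linear in $H$, $v_2$ is quadratic, and $\|v_j\|\le C_\varepsilon\eta^j$. Hence, with derivatives taken at $x(Z)$,
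$$\Big|g(x(Z+H))-g(x(Z))-Dg[v_1+v_2]-\tfrac12D^2g[v_1,v_1]\Big|\le C_\varepsilon\|g\|_{C^s}\eta^s.\tag{10}$$
For $\eta\le1$, this follows from Definition 2.1 and polarization of $D^2g$. For $\eta>1$, bound each term separately.

Write the Gaussian array as $\ell^{-1/2}\sum_{a=1}^\ell Z^a$, with independent Gaussian summands. Replace the $Z^a$ one at a time by $(\zeta_i^a\zeta_j^a)_{i<j}$, where the $\zeta_i^a$ are independent uniform signs. Both arrays have mean zero and identity covariance, and their $\ell_{3p}$ norms have $s$-th moments bounded independently of $n$. By (10), each replacement changes the mean of $g$ by at most $C_\varepsilon\|g\|_{C^s}\ell^{-s/2}$. The resulting input $x'_n$ therefore satisfies
$$|\mathbb Eg(x_n)-\mathbb Eg(x_n')|\le\|g\|_{C^s}\big(3\varepsilon^{1/p}+C_\varepsilon\ell^{1-s/2}\big).\tag{11}$$

**Passing to the limit.** Off the diagonal, $x_n'$ is a noiseless sample of a fixed bounded kernel at the labels $(t_i,\zeta_i^1,\dots,\zeta_i^\ell)$. Approximate this kernel and $u$ in $L^p$ by step functions with values in the same ranges. The expected distance between the corresponding samples is at most the sum of the approximation errors, plus $o(1)$ for the diagonal.

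On samples of step functions, the class frequencies converge almost surely to fixed values, so by (1) the outputs of $f$ converge to a constant. Letting the approximation error vanish, and using that $f$ is bounded, we find that $f(x_n')$ converges in $L^2$ to a constant $c_{\varepsilon,\ell}\in[-1,1]$.

Apply (11) to $g=(f-c_{\varepsilon,\ell})^2$, whose $C^s$ norm is uniformly bounded by Lemma C.1. This gives
$$\limsup_{n\to\infty}\mathbb E\big(f(x_n)-c_{\varepsilon,\ell}\big)^2\le C\varepsilon^{1/p}+C_\varepsilon\ell^{1-s/2}.$$
Choosing $\varepsilon$ and then $\ell$ makes the right side arbitrarily small. Thus $f(x_n)$ is Cauchy in $L^2$, and its limit is constant.

**Failure at $s=2$.** Let $B$ be the step kernel on $[0,1]^2$ with entries $A_{ij}-1/2$. For a simple graph, $\|B\|_{S_2}=1/2$. Call a simple graph on $n$ vertices *typical* if $\|B\|_{\rm op}\le2/\sqrt n$. By [7], the centered adjacency matrix of $G(n,1/2)$ has norm $(1+o(1))\sqrt n$ in probability. Hence $G(n,1/2)$ is typical with probability tending to one.

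Let $\mathcal C\subset L^2([0,1]^2)$ be the closed convex hull of all measure-preserving rearrangements of the kernels of typical graphs of size $64^j$, with $j$ even. Define $f=\operatorname{dist}_{L^2}(B,\mathcal C)^2$. This is a model because $\mathcal C$ is invariant under rearrangement. It is $2$-smooth because the squared distance to a closed convex subset of a Hilbert space has a $2$-Lipschitz gradient. It vanishes on typical graphs of size $64^j$ with $j$ even.

For rearranged typical kernels $B,B'$ of sizes $n$ and $n'\ge64n$,
$$|\langle B,B'\rangle|\le\|B\|_{S_1}\|B'\|_{\rm op}\le\frac{\sqrt n}2\cdot\frac2{\sqrt{n'}}\le\frac18.$$
So a typical $B$ of size $64^j$ with $j$ odd satisfies $\langle B,B-Z\rangle\ge1/8$ for every $Z\in\mathcal C$, which gives $f\ge1/16$. The outputs therefore do not converge in distribution. ∎

## F Lower bounds: proof of Theorem 6.1

It suffices to construct models whose $C^s$ norms are bounded by a constant, and then to rescale.

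### F.1 Sets

**A family of smooth models.** Divide $[0,1]^d$ into $L=\lambda^{-d}$ cubes $Q$ of side $\lambda$, with lower corners $c_Q$. Let $\phi$ be a multiple of the $\lceil s\rceil$-th power of a nonnegative smooth bump supported in $(0,1)^d$, normalized so that $\int\phi=5$. Then $|D^j\phi|\le C\phi^{1-j/s}$ for $j\le m$. For $x\in V_I$ and a set $\omega$ of cubes, define
$$v_Q(x)=\frac L{|I|}\sum_{i\in I}\phi\Big(\frac{x_i-c_Q}\lambda\Big),\qquad F_\omega(x)=\frac1L\sum_Q\big|1-e^{-v_Q(x)}-\mathbf 1\{Q\in\omega\}\big|.$$
Each summand of $F_\omega$ is either $e^{-v_Q}$ or $1-e^{-v_Q}$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/100]$ and to $0$ on $[1/16,\infty)$. Put $g_\omega=\lambda^s\chi(F_\omega)$.

We claim that $\|g_\omega\|_{C^s}\le C$. Given $y$ and $h$, let $\eta_Q^s=\frac L{|I|}\sum|h_i/\lambda|^s$, summed over the indices for which $y_i$ or $y_i+h_i$ is interior to $Q$. Hölder's inequality gives
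$$|D^jv_Q(y)[h,\dots,h]|\le Cv_Q(y)^{1-j/s}\eta_Q^j\qquad(1\le j\le m),$$
and the Taylor remainder of $v_Q$ is at most $C\eta_Q^s$. So $v_Q$ is $(\Lambda,\eta_Q)$-controlled with $\Lambda=C(1+v_Q(y))^{1-1/s}$.

The quantity $e^{-v_Q(y)+3\Lambda}\Lambda^{m+1}$ is bounded, so Lemma C.1 shows that $e^{-v_Q}$ is $(C,\eta_Q)$-controlled. Each index contributes to at most two cubes, whence $L^{-1}\sum_Q\eta_Q^s\le2\|h\|_p^s/\lambda^s$. By Lemma C.1 again, $\chi(F_\omega)$ is $(C,2\|h\|_p/\lambda)$-controlled. Multiplying by $\lambda^s$ proves the claim.

For nonempty $\omega$, sample uniformly from the union of its cubes. Then $v_Q(x_n)\to5L/|\omega|\ge5$ for $Q\in\omega$, and $v_Q(x_n)=0$ otherwise. As $e^{-5}<1/100$, the limit of $g_\omega$ under this scheme is $\lambda^s$.

**Part 1.** Take $2n\le L\lesssim n$, and let $\omega$ contain all the cubes. Every input with at most $n$ rows has $F_\omega\ge1/2$, so $g_\omega$ vanishes on it. The limit of $g_\omega$ is $\lambda^s\gtrsim n^{-s/d}$.

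**Part 2.** By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most an $e^{-L/8}$ fraction of all sets of cubes. For a suitable $L\asymp\log N$, greedy selection therefore gives $2N$ nonempty sets $\omega$ whose pairwise symmetric differences have size at least $L/4$. Let $\mu$ be uniform on them.

Distinct sets satisfy $F_\omega+F_{\omega'}\ge1/4$, so the closed regions $\{F_\omega\le1/16\}$ are disjoint. Hence at least $N$ of the models $g_\omega$ vanish on the whole training set. Let $g$ be the sum of these. Each inequality in Definition 2.1 involves at most two nonzero summands, so $\|g\|_{C^s}\le2C$. Moreover, $\operatorname{gap}(g)\ge\lambda^s/2\gtrsim(\log N)^{-s/d}$. ∎

### F.2 Graphs

**A family of smooth models.** Let $\mathcal G$ be a nonempty family of symmetric matrices with entries in $[0,1]$. Let $\mathcal C\subset L^2([0,1]^2)$ be the closed convex hull of the kernels $G^\sigma(t,t')=G_{\sigma(t)\sigma(t')}$, where $G\in\mathcal G$ and $\sigma$ is any measurable map into the vertices of $G$. For a symmetric kernel $W$, put
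$$F(W)=\min_{Z\in\mathcal C}\operatorname{tr}(W-Z)^4,\qquad g=F^{s/2}.$$
The minimum exists by weak compactness of $\mathcal C$ and convexity of the objective. Evaluating $g$ on the step kernel of $(A+A^\top)/2$ defines a model. It is convex, being a power $2s\ge2$ of the $S_4$ distance to a convex set.

Let $W$ and $W+H$ take values in $[0,1]$. Put $\eta=\|H\|_{\rm op}$, $F=F(W)\le1$, and $E=W-Z$ for a minimizer $Z$. For $0\le t\le1$, the second derivative of $\operatorname{tr}(E+tH)^4$ is at most $12\|E+tH\|_{S_2}^2\eta^2\le12\eta^2$. Also $|\operatorname{tr}(E^3H)|\le\|E^2\|_{S_2}\|EH\|_{S_2}\le\sqrt F\,\eta$. Thus
$$F(W+H)\le F+4\operatorname{tr}(E^3H)+6\eta^2\le(\sqrt F+3\eta)^2.\tag{12}$$
This proves that $g$ is $3$-Lipschitz when $s=1$.

Let $1<s\le2$. At every point of $V_I$, the convex function $g$ is touched from above by the differentiable function $H\mapsto(\operatorname{tr}(E+H)^4)^{s/2}$. It is therefore differentiable, and hence $C^1$. Its derivative is $Dg[H]=2sF^{s/2-1}\operatorname{tr}(E^3H)$, or zero if $F=0$. At inputs, this gives $|Dg[H]|\le4F^{(s-1)/2}\eta$ for every $H$.

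The Taylor remainder is nonnegative by convexity. If $0<\eta^2\le F$, then (12) and the concavity of $t\mapsto t^{s/2}$ bound it by $6F^{s/2-1}\eta^2\le6\eta^s$. If $\eta^2>F$, it is at most $(4\eta)^s+4\eta^s$. Hence $\|g\|_{C^s}\le20$, whatever the family $\mathcal G$.

**Graphons far from $\mathcal C$.** Let $\nu$ be a probability measure on $\{\pm1\}^k$ that is invariant under $z\mapsto-z$. Define a step graphon $W_\nu$ with types $a\in[k]$, each of mass $1/(2k)$, and types $z\in\{\pm1\}^k$, of mass $\nu(z)/2$. Set $W_\nu(a,z)=W_\nu(z,a)=(1+z_a)/2$, and let it vanish elsewhere. The type frequencies of its samples converge, so $g_\infty=g(W_\nu)$.

Let $Y$ be the kernel with $Y(a,z)=Y(z,a)=z_a$ and zeros elsewhere. Then $\langle Y,W_\nu\rangle=1/4$. Since $Y$ has rank at most $2k$ and $\|Y\|_{S_2}\le1$, we also have $\|Y\|_{S_{4/3}}\le(2k)^{1/4}$.

Given $G$ and $\sigma$, and a vertex $v$ of $G$, let $w_v(a)\in[0,1]$ be the average of $G_{\sigma(t)v}$ over the points $t$ of type $a$. Then
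$$\langle Y,G^\sigma\rangle\le\tfrac12\Gamma(G,\sigma),\qquad\text{where}\quad\Gamma(G,\sigma)=\mathbb E_{z\sim\nu}\max_v|\langle z,w_v\rangle|/k.$$
If $\Gamma\le1/4$ for all $G$ and $\sigma$, then $\langle Y,W_\nu-Z\rangle\ge1/8$ for all $Z\in\mathcal C$. Hölder's inequality for Schatten norms then gives
$$F(W_\nu)\ge8^{-4}/(2k),\qquad\text{and so}\qquad g_\infty\gtrsim k^{-s/2}.\tag{13}$$

For uniform $z$ and any $L$ vectors $w_v\in[0,1]^k$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_v|\langle z,w_v\rangle|/k\le\sqrt{2\log(2L)/k}.\tag{14}$$

**Part 1.** Let $\mathcal G$ contain all admissible matrices of size at most $n$, so that $g$ vanishes on all inputs of those sizes. Take $\nu$ uniform and $k=\lceil32\log(2n)\rceil$. By (14), $\Gamma\le1/4$, and (13) gives $g_\infty\gtrsim(\log n)^{-s/2}$.

**Part 2.** Put $b=\lceil256\log N\rceil$ and $k=\lceil256\log b\rceil$. A random instance is $W_\nu$, where $\nu$ is the empirical measure of $\pm z^1,\dots,\pm z^b$ for independent uniform sign vectors $z^i$. Let $\mathcal G$ consist of the matrices of values of the $N$ training graphons, each indexed by at most $2b+k$ types. Then $g$ vanishes on the training set. We show that a fresh instance satisfies (13) with probability at least $1/2$.

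Each $G\in\mathcal G$ factors as $G_{vv'}=\langle\alpha_v,\beta_{v'}\rangle$, with vectors in $\{0,1\}^{2k}$. Explicitly, with $\bar z=(\mathbf 1+z)/2$, take
$$\alpha_a=(e_a,0),\qquad\alpha_z=(0,\bar z),\qquad\beta_a=(0,e_a),\qquad\beta_z=(\bar z,0).$$
Consequently, $w_v=\Theta\beta_v$, where each row of $\Theta\in[0,1]^{k\times2k}$ lies in the convex hull of the $\alpha_v$. This set of matrices does not depend on the fresh instance. It contains an entrywise $1/(32k)$-net of size at most $(32k)^{2k^2}$, and moving to the nearest net point changes $\Gamma$ by at most $1/16$.

At a fixed net point, $\Gamma$ is an average of $b$ independent variables in $[0,1]$. For large $N$ we have $4b+2k\le b^2$, so their mean is at most $1/8$ by (14). Hoeffding's inequality gives $\mathbb P(\Gamma>3/16)\le e^{-b/128}\le N^{-2}$. A union bound over $\mathcal G$ and the nets shows that
$$\mathbb P\Big(\sup_{G,\sigma}\Gamma(G,\sigma)>1/4\Big)\le(32k)^{2k^2}/N\le1/2$$
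for large $N$, since $k\asymp\log\log N$. By (13), $\operatorname{gap}(g)\gtrsim(\log\log N)^{-s/2}$. ∎

## G Limitations of this work

Our results concern invariant outputs and duplication embeddings; zero-padding is not treated. The block rate is formally stronger than the convergence rate of [15]. We verified it for bounded sets and graphon signals, but we do not know whether it follows from the usual rate for every compatible norm. We prove sharpness for graphs only when $s\le2$, and Theorem 5.6 gives no rate. Finally, our lower bounds concern whole smoothness classes, and particular architectures can converge faster, as in [14].
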